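# Weak Agnostic Learning of an Open-Vocabulary Keyword Spotter Is Hard for Arbitrary Scoring Functions Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discriminative keyword spotter of Keshet, Grangier and Bengio has a guarantee on the area under the ROC curve (AUC), stated in terms of the hinge loss of the best linear spotter. This paper shows that no efficient method can replace the hinge loss by the fraction of badly ranked pairs. Assume NP ≠ RP, and let the number of features and the vocabulary grow. Consider the tasks on which some linear spotter ranks all but a $(\log 1/\gamma)^{-c}$ fraction of the pairs with margin $\gamma$, where $c$ is any constant. We prove that no learner running in time polynomial in $1/\gamma$ and the example size attains keyword-averaged AUC $1/2+\gamma^c$ on all these tasks. The learner is given exact time spans and may output *any* efficiently computable scoring function. Comparable results for unrestricted predictors were known under average-case or lattice assumptions. NP-hardness suffices here because, on a keyword absent from training, a spotter must order the utterances without reference examples. The bound persists on tasks where a fixed rule decides correctly which of two utterances contains the keyword.

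*Key words:* keyword spotting, area under the ROC curve, agnostic learning, improper learning, hardness of approximation

## 1 Introduction

A keyword spotter gives each utterance a score expressing its confidence that a given word was spoken. Keshet et al. (2009) train such a spotter from one positive and one negative utterance per keyword, and evaluate it by its AUC on other keywords. Their analysis bounds the AUC loss by the hinge loss of the best weight vector. If a linear spotter ranks all but an $\eta$ fraction of the pairs with margin $\gamma$, this gives an AUC loss of $O(\eta/\gamma)$. The guarantee therefore says nothing once $\eta$ exceeds $\gamma$, although the data still admit a nearly perfect spotter.

In this paper we ask whether a better learner could remove the factor $1/\gamma$. With unlimited time it could, by minimizing the number of margin errors. An efficient learner might try another loss, a kernel, an ensemble or a neural network, so a convincing lower bound must not restrict the form of the spotter. We prove such a bound. Unless NP = RP, no polynomial-time learner can guarantee even an inverse-polynomial advantage over chance when $\eta$ is an inverse power of $\log(1/\gamma)$. The result is a worst-case statement about general feature functions, as are the theorems of Keshet et al. The number of features grows with $1/\gamma$, and the vocabulary is much larger than the training set.

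Our argument uses the requirement that the spotter work for unseen keywords. For such a keyword the spotter has to commit to an ordering of all utterances. We build a distribution of pairs over exponentially many utterances from an instance of an NP-hard problem. If the instance is satisfiable, a linear ordering ranks nearly all pairs correctly. If it is far from satisfiable, no ordering of any kind has more than a negligible advantage.

Section 2 defines the learning problem. Section 3 explains how all orderings can be controlled at once, and Section 4 gives the distribution of pairs. Section 5 turns it into a reduction, Section 6 draws two consequences, and Section 7 concludes. The formal statements and their proofs are in Appendix A.

**Related Work.** Most NP-hardness results for learning with noise restrict the output. It is NP-hard to find a halfspace of accuracy $1/2+\varepsilon$ when one of accuracy $1-\varepsilon$ exists, for constant $\varepsilon$ (Feldman et al., 2009; Guruswami and Raghavendra, 2009). This extends to polynomial thresholds of constant degree (Bhattacharyya et al., 2018). Diakonikolas et al. (2019) give lower bounds for proper learning with a margin.

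For unrestricted outputs, hardness of weakly learning noisy halfspaces is known from random XOR refutation (Daniely, 2016) and from lattice problems (Tiegel, 2023). These results carry over to ranking, in some regimes with less noise than we need, but their assumptions are not known to follow from NP ≠ RP. Applebaum et al. (2008) showed that standard kinds of NP-hardness proofs for unrestricted binary classification would have major unproved or unexpected consequences.

The closest work concerns orderings. Cohen et al. (1999) observed that fitting an ordering to pairwise preferences is NP-hard. For the maximum acyclic subgraph problem, Guruswami et al. (2008) derived a gap of $1-\varepsilon$ versus $1/2+\varepsilon$ from the Unique Games Conjecture. Giving each vertex its own feature turns their result into a constant-$\varepsilon$ version of ours. Whatever the status of that conjecture, explicit graphs cannot reach our parameters. On $M$ vertices one can efficiently recover an $\Omega(1/\log M)$ share of the optimal advantage (Charikar et al., 2007), and come within a factor $O(\log M\log\log M)$ of the optimal error (Even et al., 1998).

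Several of our tools are borrowed. The encoding of label cover by linear equations follows Arora et al. (1997). Random combinations of equations were used by Håstad and Venkatesh (2004) and by Guruswami and Raghavendra (2009). The dyadic splitting of an ordering appears in work on tournaments (Alon, 2006), and a related logarithmic bound is in Charikar et al. (2007). Moment matching is standard in lower bounds for learning (Diakonikolas et al., 2017).

## 2 Problem Setting

Logarithms are to base 2. A feature map assigns to an utterance $\bar{\mathbf x}$, a keyword $k$ and a time span $\bar s$ a vector $\boldsymbol\phi(\bar{\mathbf x},k,\bar s)\in\mathbb R^n$ of norm at most 1. The *linear spotter* with weights $\mathbf w$ is

$$f_{\mathbf w}(\bar{\mathbf x},k)=\max_{\bar s}\ \mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x},k,\bar s).$$

A *task* consists of a finite vocabulary and, for each keyword, finite sets of positive and negative utterances. Each positive utterance comes with its time span. An *example* $(k,\bar{\mathbf x}^+,\bar s^+,\bar{\mathbf x}^-)$ is obtained by drawing a uniform keyword and then, independently, one utterance from each of its two sets. The averaged AUC of an arbitrary scoring function $F$ is

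$$A(F)=\Pr[F(\bar{\mathbf x}^+,k)>F(\bar{\mathbf x}^-,k)]+\tfrac12\Pr[F(\bar{\mathbf x}^+,k)=F(\bar{\mathbf x}^-,k)].$$

Keshet et al. count ties as errors, so half credit only strengthens our lower bound. The *$\gamma$-margin error* of the task is

$$\min_{\|\mathbf w\|=1}\ \Pr\big[\mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x}^+,k,\bar s^+)-f_{\mathbf w}(\bar{\mathbf x}^-,k)<\gamma\big].$$

If this error is $\eta$, the vector $\mathbf w/\gamma$ has expected hinge loss at most $(1+2/\gamma)\eta$. This is the origin of the bound $O(\eta/\gamma)$.

Let $\eta(\cdot)$ be a function and $c$ a positive integer. An *$(\eta,c)$-learner* is a randomized algorithm that receives $\gamma$ and independent examples, runs in time polynomial in $1/\gamma$ and the bit length of an example, and outputs a circuit computing a scoring function $F$. On every task whose $\gamma$-margin error is at most $\eta(\gamma)$, it must achieve

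$$A(F)\ge\tfrac12+\gamma^c\quad\text{with probability at least }\gamma^c.$$

Our main result, Theorem 2, is that no such learner exists for $\eta(\gamma)=(\log 1/\gamma)^{-c}$ unless NP = RP.

The hard tasks have a simple form. The keywords are the $2^N$ sequences of $N$ phonemes over two symbols. An utterance consists of $N$ identical frames. Each phoneme lasts at least one frame, so there is only one time span, and $\boldsymbol\phi$ returns the average frame. We may thus identify an utterance with its feature vector. Each keyword has one positive and one negative utterance, as in the training set of Keshet et al.

## 3 A Spectral Approach to Orderings

Let $\Omega=\{1,\dots,B\}^n$, and let $\mathbf a$ be a random integer vector with law $P$, which we call the *step*. Draw $\mathbf x^-$ uniformly from $\Omega$, set $\mathbf x^+=\mathbf x^-+\mathbf a$, and condition on $\mathbf x^+\in\Omega$. If the conditioning event has probability $Z$, then

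$$\Pr[(\mathbf x^+,\mathbf x^-)=(\mathbf x,\mathbf y)]=\frac{P(\mathbf x-\mathbf y)}{Z|\Omega|},\qquad \mathbf x,\mathbf y\in\Omega. \tag{1}$$

A linear spotter ranks this pair correctly when $\mathbf w\cdot\mathbf a>0$. Arbitrary spotters are controlled by

$$\rho=\sup_{\boldsymbol\xi\in\mathbb R^n}\big|\mathbb E\sin(2\pi\,\boldsymbol\xi\cdot\mathbf a)\big|. \tag{2}$$

Indeed, the appendix shows that no ordering of $\Omega$ has an advantage larger than $O(\rho\log|\Omega|/Z)$. Although $\Omega$ is exponentially large, $\log|\Omega|$ is polynomial. It therefore suffices to make $\rho$ smaller than every inverse polynomial.

We take $\mathbf a$ to be a *drift* $d\,\mathbf e_0$ plus independent symmetric *noise*. The drift $d$ is usually 1. On rare occasions it takes large values, chosen to cancel its first odd moments. This removes the frequencies $\boldsymbol\xi$ whose coordinate $\xi_0$ is close to an integer. The noise removes every other frequency, unless that frequency encodes a good solution of the NP-hard instance.

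## 4 A Sampling Algorithm

A *label cover* instance consists of a bipartite graph $(U,V,E)$, a probability distribution on its edges, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* is the largest probability of the satisfied edges under any labeling. We assume that there are no isolated vertices and that the edge probabilities are positive rationals of polynomial bit length. Let $\mu(u)$ be the total probability of the edges at $u\in U$.

The *size* $N$ is an upper bound on $|U|+|V|$, $|E|$ and $|\Sigma|$. The problem with *gap* $g$ is to distinguish value 1 from value at most $1/g$. We take $N\ge256$ and set

$$t=\lceil\log^2N\rceil,\qquad R=32\,g\,t\,N^2,\qquad n=2N^2,\qquad B=128N^9,\qquad\gamma=N^{-13}.$$

Throughout, $g$ is an integer with $2t\le g\le N$.

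One of the $n$ coordinates is named 0, and there is one coordinate $(z,\sigma)$ for each vertex $z$ and label $\sigma$. The remaining coordinates are unused. Let $H$ consist of the vectors

$$\mathbf e_0-\sum_{\tau\in\Sigma}\mathbf e_{v,\tau}\qquad(v\in V), \tag{3}$$

$$\mathbf e_{v,\tau}-\sum_{\sigma:\,\pi_e(\sigma)=\tau}\mathbf e_{u,\sigma}\qquad(e=(u,v)\in E,\ \tau\in\Sigma). \tag{4}$$

Figure 1 gives the sampler, in which all random choices are independent. The feature vector of a point $\mathbf x\in\Omega$ is $\mathbf x/(Bn)$, which has norm at most 1.

> **Input:** a label cover instance of size $N$; a gap $g$
>
> **Repeat**
>
> 1. Draw the drift $d$ of Lemma 2 and set $\mathbf a=d\,\mathbf e_0$.
> 2. For each $\mathbf h\in H$, add $r\,\mathbf h$ to $\mathbf a$, where $r$ is a sum of $t$ uniform elements of $\{-R,\dots,R\}$.
> 3. For each $u\in U$ and $\sigma\in\Sigma$, with probability $p_u=2t\mu(u)/g$, add $r\,\mathbf e_{u,\sigma}$ to $\mathbf a$, where $r$ is uniform in $\{-R,\dots,R\}$.
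> 4. Draw $\mathbf x^-$ uniformly from $\Omega$ and set $\mathbf x^+=\mathbf x^-+\mathbf a$.
>
> **Until** $\mathbf x^+\in\Omega$
>
> **Output:** $(\mathbf x^+,\mathbf x^-)$

Fig. 1. Sampling a positive and a negative utterance.

## 5 Efficiency and Complexity

We first bound the step. There are at most $2N^2$ vectors in $H$, with entries in $\{0,\pm1\}$. Since $t\le N/2$ and $g\le N$, we have $R\le16N^4$. Lemma 2 gives $|d|\le gt$, and so

$$\|\mathbf a\|_\infty\le gt+2N^2tR+R\le32N^7.$$

Given $\mathbf a$, the point $\mathbf x^+$ leaves $\Omega$ with probability at most $\|\mathbf a\|_1/B\le1/2$. Moreover, $\lceil\log(2|\Omega|)\rceil\le2+2N^2(7+9\log N)$. For $N\ge256$ we obtain

$$Z\ge\tfrac12,\qquad\lceil\log(2|\Omega|)\rceil\le N^3. \tag{5}$$

All probabilities in Figure 1 are rationals of polynomial bit length. The sampler can thus be run in polynomial time with fair coins, up to a total variation error of $2^{-N}$.

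To obtain a task, give each of the $2^N$ keywords an independent pair from the sampler. This table need not be written down, because a keyword's pair can be generated when the keyword is first drawn. The reduction trains the learner on this task and measures its AUC on further examples. With overwhelming probability these involve new keywords, whose pairs are independent of the learned spotter. A significant advantage therefore shows that the instance has value 1.

## 6 Comparators and Halfspaces

A *comparator* sees both utterances and says which one contains the keyword. Learning a comparator is a binary classification problem. For a keyword with many training utterances, a comparator can be turned into a score by counting wins against reference utterances (Balcan et al., 2008). An unseen keyword provides no such references.

Theorem 3 shows that our lower bound comes from this difference. The hard tasks can be modified so that a fixed, explicit comparator is always right, and a good score remains just as hard to find. This is also why the result does not conflict with the obstacles identified by Applebaum et al. (2008).

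The construction also applies to ordinary classification when the output is required to be a halfspace. Corollary 4 rules out every inverse-polynomial advantage under NP ≠ RP, for data with an inverse-polynomial margin and a vanishing noise rate.

## 7 Summary

The analysis of Keshet et al. (2009) gives a useful spotter when the margin error is below a constant multiple of $\gamma$. We have shown that, unless NP = RP, no efficient learner can guarantee an inverse-polynomial advantage when the margin error is $(\log1/\gamma)^{-c}$, whatever scoring function it outputs. In particular, the factor $1/\gamma$ in their guarantee cannot be reduced to a constant or to a power of $\log(1/\gamma)$.

Under stronger assumptions the excluded noise level falls to $2^{-(\log1/\gamma)^{1-\delta}}$ and to a fixed power of $\gamma$. We have not determined whether hardness starts already at $\gamma^{1-o(1)}$. The lower bound also needs a growing number of features, and says nothing against the particular seven-feature system that Keshet et al. tested.

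## A Theoretical Analysis

We begin with the bound that handles all orderings at once. Here $\|A\|$ is the operator norm of a matrix.

**Lemma 1** *Let $\Omega$ be a finite set, let $A$ be a real matrix indexed by $\Omega\times\Omega$, and let $F,G:\Omega\to\mathbb R$. Then*

$$\Big|\sum_{x,y\in\Omega}A(x,y)\,\mathbb 1_{\{F(x)>G(y)\}}\Big|\le\|A\|\,|\Omega|\,\lceil\log(2|\Omega|)\rceil.$$

**Proof** Together, $F$ and $G$ take at most $2|\Omega|$ values. Replace each value by its rank among them, written with $J=\lceil\log(2|\Omega|)\rceil$ bits. For a binary string $z$ of length less than $J$, let $X_z$ be the set of $x$ such that $F(x)$ begins with $z1$. Let $Y_z$ be the set of $y$ such that $G(y)$ begins with $z0$.

The sets $X_z\times Y_z$ partition the pairs with $F(x)>G(y)$. Each contributes at most $\|A\|\sqrt{|X_z||Y_z|}$ in absolute value. Among strings of a fixed length, the sets $X_z$ are disjoint, and so are the sets $Y_z$. By Cauchy–Schwarz, each of the $J$ lengths contributes at most $\|A\||\Omega|$. $\square$

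The second lemma supplies a drift that is almost always positive but looks symmetric at low frequencies.

**Lemma 2** *For integers $t\ge1$ and $g\ge2$ there is an integer random variable $d$, with explicit rational probabilities, such that $|d|\le gt$, $\Pr[d\ne1]\le2t/g$, and*

$$|\mathbb E\sin(\theta d)|\le2^{-t}\qquad\text{whenever }|\theta|\le1/(gt).$$

**Proof** Interpolation at the nodes $(gj)^2$, $j=1,\dots,t$, gives $q(1)=\sum_jL_j\,q(g^2j^2)$ for every polynomial $q$ of degree less than $t$, where

$$L_j=\prod_{i\ne j}\frac{1-g^2i^2}{g^2j^2-g^2i^2},\qquad|L_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le2.$$

Put $c_j=L_j/(gj)$ and $W=1+\sum_j|c_j|$. Every odd polynomial $f$ of degree at most $2t-1$ has the form $f(y)=y\,q(y^2)$, and hence $f(1)=\sum_jc_jf(gj)$.

Let $d=1$ with probability $1/W$, and let $d=-\operatorname{sgn}(c_j)\,gj$ with probability $|c_j|/W$. Then $\mathbb Ef(d)=0$ for all such $f$, and $\Pr[d\ne1]\le\sum_j|c_j|\le2t/g$. Finally, if $|\theta|\le1/(gt)$ then $|\theta d|\le1$. So $\sin(\theta d)$ differs from its Taylor polynomial of degree $2t-1$ by at most $1/(2t+1)!\le2^{-t}$. $\square$

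Next we show that, on an instance of small value, the drift and the noise together remove every frequency.

**Lemma 3** *If the label cover instance has value at most $1/g$, the step $\mathbf a$ produced by lines 1–3 of Figure 1 satisfies $\rho\le2^{-t}$.*

**Proof** Write $\|z\|_{\mathbb T}$ for the distance from $z$ to the nearest integer. For $r$ uniform in $\{-R,\dots,R\}$, the function

$$D(z)=\mathbb E\,e^{2\pi irz}=\frac{\sin((2R+1)\pi z)}{(2R+1)\sin(\pi z)}$$

is real and bounded by 1 in absolute value. Since $|\sin\pi z|\ge2\|z\|_{\mathbb T}$, we have $|D(z)|\le1/2$ whenever $\|z\|_{\mathbb T}\ge1/R$. By independence,

$$\mathbb E\sin(2\pi\boldsymbol\xi\cdot\mathbf a)=\mathbb E\sin(2\pi\xi_0d)\cdot\prod_{\mathbf h\in H}D(\boldsymbol\xi\cdot\mathbf h)^t\cdot\prod_{u,\sigma}\big(1-p_u+p_uD(\xi_{u,\sigma})\big). \tag{A.1}$$

Every factor has absolute value at most 1. We distinguish three cases.

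*Case 1: $\|\xi_0\|_{\mathbb T}\le1/(8gt)$.* As $d$ is an integer, we may assume $|\xi_0|\le1/(8gt)$. Lemma 2 bounds the first factor by $2^{-t}$.

*Case 2: $\|\boldsymbol\xi\cdot\mathbf h\|_{\mathbb T}\ge1/R$ for some $\mathbf h\in H$.* The factor belonging to $\mathbf h$ is at most $2^{-t}$ in absolute value.

*Case 3: neither of these holds.* Then $\|\xi_0\|_{\mathbb T}>1/(8gt)=4N^2/R$. Apply the triangle inequality to the vectors in Eq. (3). For each $v\in V$ this gives a label $\tau_v$ with

$$\|\xi_{v,\tau_v}\|_{\mathbb T}\ge\frac{4N^2-1}{NR}\ge\frac{3N}{R}.$$

Now apply it to the vector in Eq. (4) for an edge $e=(u,v)$ and the label $\tau_v$. This gives a label $\sigma$ with $\pi_e(\sigma)=\tau_v$ and

$$\|\xi_{u,\sigma}\|_{\mathbb T}\ge\frac{3N-1}{NR}\ge\frac1R.$$

Let $\Lambda_u=\{\sigma:\|\xi_{u,\sigma}\|_{\mathbb T}\ge1/R\}$, which is therefore nonempty. Label each $v$ by $\tau_v$ and each $u$ by a uniform element of $\Lambda_u$. An edge at $u$ is satisfied with probability at least $1/|\Lambda_u|$. The bound on the value and Jensen's inequality give

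$$\frac1g\ge\sum_u\frac{\mu(u)}{|\Lambda_u|}\ge\frac1{\sum_u\mu(u)|\Lambda_u|}.$$

The last product in Eq. (A.1) therefore has absolute value at most

$$\prod_u(1-p_u/2)^{|\Lambda_u|}\le\exp\Big(-\frac tg\sum_u\mu(u)|\Lambda_u|\Big)\le e^{-t}.\qquad\square$$

The first theorem describes the two possible behaviors of the sampler. Either a linear spotter is nearly perfect, or every function is nearly useless.

**Theorem 1** *Let $N\ge256$ and $2t\le g\le N$, and let $(\mathbf x^+,\mathbf x^-)$ be the output of Figure 1.*

*(a) If the instance has value 1, there is a unit vector $\mathbf w$ with*

$$\Pr\big[\mathbf w\cdot(\mathbf x^+-\mathbf x^-)/(Bn)<\gamma\big]\le8t/g.$$

*(b) If the instance has value at most $1/g$, then for all $F,G:\Omega\to\mathbb R$,*

$$\big|\Pr[F(\mathbf x^+)>G(\mathbf x^-)]-\Pr[F(\mathbf x^-)>G(\mathbf x^+)]\big|\le4N^32^{-t}.$$

**Proof** (a) Let $\lambda$ satisfy every edge, and put $\mathbf w'=\mathbf e_0+\sum_{z\in U\cup V}\mathbf e_{z,\lambda(z)}$. This vector is orthogonal to all the vectors in Eqs. (3) and (4). Hence $\mathbf w'\cdot\mathbf a=1$ unless $d\ne1$ or line 3 selects some coordinate $(u,\lambda(u))$. These events have total probability at most $2t/g+\sum_up_u=4t/g$. By Eq. (5), conditioning on $\mathbf x^+\in\Omega$ at most doubles this probability.

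Since $\|\mathbf w'\|\le N$, the unit vector $\mathbf w=\mathbf w'/\|\mathbf w'\|$ has margin at least $1/(BnN)=1/(256N^{12})\ge\gamma$ whenever $\mathbf w'\cdot\mathbf a=1$.

(b) Let $M(\mathbf x,\mathbf y)=P(\mathbf x-\mathbf y)$ for $\mathbf x,\mathbf y\in\Omega$. By Eq. (1), the difference of the two probabilities equals

$$\frac1{Z|\Omega|}\sum_{\mathbf x,\mathbf y\in\Omega}(M-M^\top)(\mathbf x,\mathbf y)\,\mathbb 1_{\{F(\mathbf x)>G(\mathbf y)\}}.$$

The matrix $M-M^\top$ is a submatrix of the convolution operator on $\ell^2(\mathbb Z^n)$ with kernel $P(\mathbf a)-P(-\mathbf a)$. The Fourier multiplier of that operator has modulus $2|\mathbb E\sin(2\pi\boldsymbol\xi\cdot\mathbf a)|$. By Plancherel's theorem and Lemma 3,

$$\|M-M^\top\|\le2\rho\le2\cdot2^{-t}. \tag{A.2}$$

Lemma 1 and Eq. (5) now give the claim. $\square$

To obtain hardness of learning we use two published results.

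* **(LC1)** For every constant $\alpha>0$, label cover with gap $\lfloor(\log N)^\alpha\rfloor$ is NP-hard (Dinur and Steurer, 2014, building on Moshkovitz and Raz, 2010).
* **(LC2)** For every $\delta\in(0,1)$, SAT reduces in quasi-polynomial time to label cover with gap $\lfloor2^{(\log N)^{1-\delta}}\rfloor$. This follows from the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998).

**Theorem 2** *Let $c$ be a positive integer. No $(\eta,c)$-learner exists in any of the following cases.*

*(i) NP ≠ RP, and $\eta(\gamma)=(\log1/\gamma)^{-c}$.*

*(ii) SAT has no bounded-error randomized algorithm running in quasi-polynomial time, and $\eta(\gamma)=2^{-(\log1/\gamma)^{1-\delta}}$ for a constant $\delta\in(0,1)$.*

*(iii) NP ≠ RP, label cover with gap $\lfloor N^\delta\rfloor$ is NP-hard for a constant $\delta\in(0,1]$, and $\eta(\gamma)=\gamma^{\delta/14}$.*

*This holds even if the learner need only succeed on tasks with at most $1/\gamma$ features and one time span per utterance.*

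**Proof** In case (i) take $g$ from (LC1) with $\alpha=c+3$. In case (ii) take $g$ from (LC2) with $\delta/2$ in place of $\delta$. In case (iii) take $g=\lfloor N^\delta\rfloor$. Since $\gamma=N^{-13}$, in each case we have, for large $N$,

$$2t\le g\le N,\qquad16t/g\le\eta(\gamma),\qquad2N^32^{-t}\le\gamma^c/4.$$

Suppose that an $(\eta,c)$-learner exists. We use it to solve label cover with gap $g$ in randomized time polynomial in $N$.

Consider the random task of Section 5, generated as its keywords are drawn. Let $m=\mathrm{poly}(N)$ bound the learner's running time on examples of this length. Draw $m$ training examples and $m'=16N\gamma^{-2c}$ test examples. Run the learner for at most $m$ steps, and reject if it returns no valid circuit. Otherwise, accept if its output $F$ has empirical AUC at least $1/2+\gamma^c/2$ on the test examples. By Hoeffding's inequality, an average of $m'$ independent variables in $[0,1]$ deviates from its mean by $\gamma^c/4$ in a given direction with probability at most $e^{-2N}$.

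Suppose the instance has value 1. By Theorem 1(a) and Markov's inequality, the random task has $\gamma$-margin error at most $16t/g\le\eta(\gamma)$ with probability at least $1/2$. Fix such a task. The training and test examples are independent draws from it, so $A(F)\ge1/2+\gamma^c$ with probability at least $\gamma^c$. We therefore accept with overall probability at least $\frac12\gamma^c(1-e^{-2N})\ge\gamma^c/4$.

Suppose instead that the value is at most $1/g$. The $m+m'$ keywords are distinct except with probability $(m+m')^22^{-N}$. Condition on distinct keywords, on the training pairs and on the learner's coins. Then $F$ is fixed, and the test pairs are independent outputs of Figure 1. For each test keyword $k$, apply Theorem 1(b) with both functions equal to $F(\cdot,k)$. The expected credit for that pair is at most

$$\tfrac12+2N^32^{-t}\le\tfrac12+\gamma^c/4.$$

We therefore accept with probability at most $e^{-2N}+(m+m')^22^{-N}$.

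Repeat the experiment independently $8\gamma^{-c}$ times, and accept if any run accepts. This solves the gap problem with bounded error, and using fair coins changes the probabilities by only $\mathrm{poly}(N)2^{-N}$. In cases (i) and (iii) we obtain NP ⊆ BPP, which implies NP = RP. In case (ii) we obtain a randomized quasi-polynomial algorithm for SAT. $\square$

The next theorem shows that the difficulty lies in producing a score, and remains when pairwise decisions are trivial.

**Theorem 3** *There is a fixed polynomial-time comparator such that Theorem 2 remains true for learners that need only succeed on tasks where this comparator orders every pair correctly.*

**Proof** A *tag* is a pair $(b,\mathbf u)\in\{0,1\}\times\{0,1\}^{2t}$. Define a skew-symmetric matrix on tags by

$$S\big((b,\mathbf u),(b',\mathbf u')\big)=(b-b')(-1)^{\mathbf u\cdot\mathbf u'}.$$

Let $|S|$ be its entrywise absolute value. The two nonzero blocks of $S$ are Hadamard matrices of order $4^t$, so $\|S\|=2^t$. Likewise, $|S|$ has norm $4^t$. Exactly $16^t$ entries of $S$ equal 1.

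Independently of Figure 1, choose one of these entries uniformly. Append its row tag to the feature vector of $\mathbf x^+$ and its column tag to that of $\mathbf x^-$, both scaled by $1/n$. The feature vectors still have norm at most 1. The comparator reads the two tags and evaluates $S$, and it is always right. Theorem 1(a) is unaffected, since the tags can be given zero weight.

The law of the tags is the matrix $T=(|S|+S)/(2\cdot16^t)$, and the law of the tagged pair is $(M\otimes T)/(Z|\Omega|)$. We have

$$M\otimes T-(M\otimes T)^\top=\frac{(M-M^\top)\otimes|S|+(M+M^\top)\otimes S}{2\cdot16^t}.$$

If the value is at most $1/g$, then Eq. (A.2) and $\|M\|\le1$ bound the norm of this matrix by $2\cdot8^{-t}$. There are $2\cdot4^t|\Omega|$ tagged utterances. Lemma 1 and Eq. (5) therefore give Theorem 1(b) with the bound

$$8\cdot2^{-t}(N^3+2t+1)\le16N^32^{-t}.$$

This is still smaller than every inverse polynomial in $N$, so the proof of Theorem 2 applies. $\square$

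We close with the consequence for classification.

**Corollary 4** *Assume NP ≠ RP and let $c$ be a positive integer. Consider distributions of labeled points in the unit ball for which some halfspace through the origin has margin at least $\gamma$ on all but a $(\log1/\gamma)^{-c}$ fraction. No algorithm running in time polynomial in $1/\gamma$ and the example size finds, on every such distribution and with probability at least $\gamma^c$, an affine halfspace of accuracy at least $1/2+\gamma^c$.*

**Proof** Take $g$ as in case (i) of Theorem 2. Draw a uniform label $y\in\{\pm1\}$ and the point $\mathbf z=y(\mathbf x^+-\mathbf x^-)/(Bn)$, which lies in the unit ball. If the instance has value 1, Theorem 1(a) supplies the required halfspace.

Since the support is finite, every affine halfspace agrees on it with a rule that predicts $+1$ exactly when $\mathbf v\cdot\mathbf z>b$. Put $F(\mathbf x)=\mathbf v\cdot\mathbf x/(Bn)$ and $G=F+b$. The accuracy of the rule is

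$$\tfrac12+\tfrac12\big(\Pr[F(\mathbf x^+)>G(\mathbf x^-)]-\Pr[F(\mathbf x^-)>G(\mathbf x^+)]\big).$$

If the value is at most $1/g$, Theorem 1(b) bounds this by $1/2+2N^32^{-t}$. Testing the returned halfspace on fresh points and repeating, as in Theorem 2, gives NP ⊆ BPP. $\square$
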